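# Reductions From Cost Sensitive To Binary Classification In Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction from cost sensitive classification with $\ell$ labels to binary classification can be more robust if it sees some classifiers before asking for others. We determine how much more, up to a logarithmic factor. For any fixed small additive slack, $T$ rounds of training give regret ratio $O(\ell^{1/T})$ in polynomial time, and every $T$-round reduction has ratio $\Omega((\ell/\log\ell)^{1/T})$. We also lower the error bound of the weighted all pairs reduction to its optimal value.

## 1 Introduction

### 1.1 Motivation

Every supervised learning problem with finitely many predictions and bounded loss is a cost sensitive classification problem. Beygelzimer, Dani, Hayes, Langford and Zadrozny [2, Theorem 53] reduced this domain to importance weighted binary classification with one round of parallel calls. Their reduction turns binary error rate $\epsilon$ into expected cost at most $\frac{\ell}{2}\epsilon Z$, where $Z$ is the expected sum of the costs. They later improved the bound to $2\epsilon Z$ [3].

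Subsequent work bounds *regret*, the loss in excess of the best possible, which remains informative on noisy problems. For costs in $[0,1]$, the filter tree [5] turns binary regret $r$ into regret at most $\frac{\ell}{2}r$, using $\lceil\log_2\ell\rceil$ successive rounds of training. Rounds are expensive because they cannot be run in parallel, so we ask what a given number of them can achieve.

1. In one round, the expected cost can be bounded by $\epsilon Z$. The constant is optimal among one-round reductions that add no noise.
2. In $T$ rounds, with one call per round and polynomial time, the regret can be bounded by $O_\delta(\ell^{1/T})\,r+\delta$. With $O(\log(1/\delta))$ more rounds, the hidden constant is independent of $\delta$.
3. For $\delta\le 1/16$, the coefficient of $r$ is $\Omega((\ell/\log\ell)^{1/T})$ for every $T$-round reduction, whatever its running time and number of calls.

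The last two statements are the main result. For fixed $\delta$, the linear dependence on $\ell$ can be replaced by any positive power of $\ell$ using a constant number of calls. To remove the dependence on $\ell$ altogether, $\Theta(\log\ell)$ rounds are necessary and sufficient.

### 1.2 Method

Where does $\ell^{1/T}$ come from? Round the cost vector to a random string $c\in\{0,1\}^\ell$. It is enough to learn the conditional distribution $p$ of this string, which we do in three steps.

1. A single binary problem compares every $p(c)$ with a threshold of its own. The classifier is asked whether a hash function is uniformly random or was chosen to give the observed string a small hash value.
2. There are $2^\ell$ strings, but only $O(\ell)$ relevant orders of magnitude for $p(c)$. A $T$-round search among them divides its attention among about $\ell^{1/T}$ thresholds per round.
3. Fourier decoding converts these implicit estimates of $2^\ell$ probabilities into explicit estimates of $\ell$ expected costs.

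The lower bound shows that such a search is unavoidable. It hides an index in the problem, and exhibits an oracle with regret $2/b$ that discloses only one base-$b$ digit of the index per round.

As with any reduction, the guarantees are relative to the oracle's performance on the problems created. The hashing problems are artificial and our constants are large. We make no claim about practical performance.

### 1.3 Prior Work

The weighted all pairs reduction [2, 3] is the closest work on error rates. We keep the importance weights of [3] and change the predictor to one based on random pivots. That idea comes from Ailon and Mohri [1], who used it to remove a factor of two from a reduction for ranking.

Sensitive error correcting output codes [12] give a regret bound in one round. It involves the square root of the binary regret and grows with $Z$, which can be of order $\ell$. The filter tree's $\ell/2$ [5, Theorem 4] is the best published linear regret bound that we know for general costs. Unlike ours, it has no additive term; Section 4.6 shows how to combine the two. Error-correcting tournaments [5] achieve a constant ratio for multiclass classification with zero-one loss.

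The drawbacks of adaptivity are discussed in the survey [4]. Lower bounds on the number of rounds are known for boosting [10], where the oracle and the goal are different.

Several of our tools are borrowed. Estimating a probability by counting positive answers to threshold questions is the Probing reduction [13]. Learning a distribution by classifying it against artificial noise is noise-contrastive estimation [7]. Hashing at a guessed scale to isolate an element goes back to [14, 9]. Our search reweights candidates in the spirit of Horstein's scheme [8], and our decoder combines a standard hybrid argument with the Goldreich–Levin algorithm [6, 11].

### 1.4 Layout

1. Section 2 defines rounds, ratios and slack.
2. Section 3 proves the one-round error bound.
3. Section 4 constructs and analyzes the $T$-round reduction.
4. Section 5 proves the lower bound.

## 2 Basic Definitions

### 2.1 Learning Problems

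**Definition 2.1** *(Cost Sensitive Problem) A cost sensitive problem is a distribution $D$ over pairs $(x,k)\in X\times[0,\infty)^\ell$, where $\ell\ge2$ and the expected costs are finite. A predictor $h:X\to\{1,\dots,\ell\}$ has*
$$\operatorname{cost}(h)=E\,k_{h(x)},\qquad \operatorname{reg}(h)=\operatorname{cost}(h)-E_x\min_y E[k_y\mid x].$$
*If $h$ is randomized, the expectation includes its coins.*

Section 3 follows [2] in assuming $\min_y k_y=0$, and writes $Z=E\sum_y k_y$. In [2], costs are also scaled so that $Z=1$.

Sections 4 and 5 assume $k\in[0,1]^\ell$. To apply Section 4 to general costs, give each example importance $\max_y k_y$ and divide its costs by that number. The regret bound is then multiplied by $E\max_y k_y\le Z$.

**Definition 2.2** *(Binary Problem) A binary problem is a distribution over triples $(x',y,w)$, where $y$ is a binary label and $w\ge0$ is an importance with finite mean. The error rate of a classifier $h$ is $E[wI(h(x')\ne y)]/E\,w$, taken to be zero if $E\,w=0$. Its regret is its error rate minus the smallest error rate of any classifier.*

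Importances can be removed by the Costing reduction [15].

### 2.2 Reductions

**Definition 2.3** *($T$-Round Reduction) A $T$-round reduction makes finitely many oracle calls, in $T$ successive batches. Each call is specified by a randomized rule*
$$(x,k)\to((x,q),y,w)$$
*and returns a classifier for the induced binary problem. The rule may use $k$, and may evaluate classifiers from earlier batches at any points $(x,q')$. It does not otherwise inspect $x$. The final predictor likewise sees $x$ only through the classifiers. The rules and the predictor may share random coins.*

The definition covers the reductions from cost sensitive classification in [2, 3, 5, 12]. Guarantees must hold whatever classifiers are returned. In particular, the oracle may know $D$, the rule, and all shared coins drawn so far.

### 2.3 Properties of Reductions

**Regret ratio.** Following [2], we measure the oracle by its worst call. Let $r$ be the largest regret of a returned classifier. A reduction has *regret ratio $A$ with slack $\delta$* if, for every problem with costs in $[0,1]$ and every oracle,
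$$E\operatorname{reg}(h)\le A\cdot E\,r+\delta .$$
The expectations are over the shared coins and any randomness in the oracle.

**Time.** We count time per training example or prediction. Evaluating a classifier, drawing a uniform random number, and real arithmetic (including exponentials) take unit time.

**Independence.** Given the shared coins and the earlier classifiers, our rules treat examples independently. They preserve independence if each round uses a separate part of the sample.

## 3 Reductions in One Round

### 3.1 Weighted all pairs with random pivots

For a cost vector $k$, let $L(t)=|\{y:k_y\le t\}|$. As in [3], we learn a classifier $h_{i,j}$ for each pair $i<j$ from the mapping
$$(x,k)\to\left(x,\ I(k_i\le k_j),\ \Big|\int_{k_i}^{k_j}\frac{dt}{L(t)}\Big|\right).$$
The winner of the pair is $i$ if $h_{i,j}(x)=1$, and $j$ otherwise. We predict as follows.

Predict$(h,x)$

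1. Let $R$ be the set of all labels.
2. Choose a pivot $u$ uniformly from $R$. Replace $R$ by the set of its other members that beat $u$.
3. If $R$ is empty, output $u$. Otherwise return to step 2.

A pivot uses $|R|-1$ evaluations and leaves $(|R|-1)/2$ labels on average. A prediction therefore uses at most $2\ell$ evaluations in expectation.

| Expected cost | Training time | Prediction time | Calls | Indep. Preserve |
|---|---|---|---|---|
| $\epsilon Z$ | $O(\ell^2)$ | $O(\ell)$ expected | $\binom{\ell}{2}$ parallel | Yes |

Call a reduction *noiseless* if all its calls can be answered with zero error whenever $k$ is a function of $x$. The reduction above is noiseless. Some such condition is needed to compare error bounds, since adding label noise inflates $\epsilon$.

**Theorem 3.1** *(Pivot error efficiency) If the binary classifiers have error rate at most $\epsilon$, the pivot predictor has expected cost at most $\epsilon Z$. No noiseless one-round reduction guarantees cost at most $a\epsilon Z$ with $a<1$.*

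The factor is $\ell/2$ in [2] and $2$ in [3].

*Proof.* Fix $(x,k)$. We may generate the pivots by ordering the labels uniformly at random and always choosing the first member of $R$.

Fix $t\ge0$. Call a label cheap if its cost is at most $t$, and expensive otherwise. Let $u$ be the first cheap label in the order, which is uniform among the $L(t)$ cheap labels. Suppose that $u$ beats every expensive label. Then it survives all earlier pivots, becomes a pivot, and eliminates all remaining expensive labels. The output is therefore cheap. If $e(t)$ counts the pairs in which an expensive label beats a cheap one, it follows that
$$E\,k_{h(x)}=\int_0^\infty P(k_{h(x)}>t)\,dt\le\int_0^\infty\frac{e(t)}{L(t)}\,dt .$$
The right side is exactly the importance of the misclassified pairs. The importance of all pairs is
$$\int_0^\infty\frac{L(t)(\ell-L(t))}{L(t)}\,dt=\sum_y k_y .$$
Taking expectations over $D$ gives the upper bound.

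For the lower bound, let $X$ be a single point. When $k=(0,1,\dots,1)$, there are classifiers with zero error, and these must lead to label 1. Return the same classifiers when $k=(1,0,\dots,0)$. The cost is then 1, while $Z=1$ and $\epsilon\le1$. ∎

## 4 Reductions in $T$ Rounds

### 4.1 The hashing reduction

Fix a slack $\delta\in[2^{-\ell},1]$. Let $\eta\le1/4$ be a power of two that is smaller than $\delta$ by a sufficiently large constant factor. Thus $\log(1/\eta)=O(\ell)$.

**Rounding.** Replace $k$ by a random $c\in\{0,1\}^\ell$ with $P(c_y=1\mid k)=k_y$. For a fixed $x$, let $p(c)$ be the conditional probability of $c$. Then
$$v:=E[k\mid x]=\sum_c p(c)\,c .$$
We usually omit the dependence on $x$.

**The binary problems.** A hash function $H$ consists of $n$ rows $(a_i,b_i)\in\{0,1\}^{\ell}\times\{0,1\}$. The value $H(c)$ has bits $a_i\cdot c+b_i \bmod 2$, and is read as a binary fraction in $[0,1)$. For uniform $H$, these values are uniform and pairwise independent.

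A call is specified by a number $K\ge16$ and, for each $(x,c)$, a distribution $\nu_c$ on finitely many thresholds in $(0,2]$. We choose $n$ so that $\theta/K$ is a multiple of $2^{-n}$ for every threshold $\theta$. For the thresholds below, $n=O(\ell)$ suffices.

Let $U$ be uniform in $[0,1]$, let $\theta_c(U)$ be the $U$-quantile of $\nu_c$, and define the event
$$B_c=\{H(c)<\theta_c(U)/K\}.$$
The mapping, with all importances equal to 1, is
$$(x,c)\to\begin{cases}((x,U,H),0),\quad H\text{ uniform},&\text{with probability }\frac{K}{K+1},\\[2pt] ((x,U,H),1),\quad H\text{ uniform subject to }B_c,&\text{with probability }\frac1{K+1}.\end{cases}$$
In the second case we draw $U$, the $a_i$, and an admissible value of $H(c)$, and then solve for the $b_i$.

In the analysis of a call, $P$ and $E$ refer to independent uniform $U$ and $H$. Given $U$, the events $B_c$ are pairwise independent, with probabilities $\theta_c(U)/K$. When $c$ is understood, conditioning on $\theta$ means conditioning on $\theta_c(U)=\theta$.

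**Votes.** For the returned classifier $h$, define
$$\operatorname{adv}(c,\theta)=E[h\mid\theta,B_c]-E[h\mid\theta].$$
We estimate this quantity by sampling. The *vote* on $(c,\theta)$ is yes if the estimate is at least $1/2$, and no otherwise. A yes vote is meant to indicate that $p(c)>\theta$. The sampling coins are drawn after $h$ is returned and are shared from then on, so votes are fixed functions of $(x,c,\theta)$.

Call $x$ *reliable* if all its estimates, in all rounds, are within $1/8$ of the true values. At a reliable $x$,
$$\text{yes}\ \Rightarrow\ \operatorname{adv}\ge3/8,\qquad \text{no}\ \Rightarrow\ \operatorname{adv}\le5/8. \tag{1}$$
There are $2^\ell$ strings, and there will be polynomially many thresholds and rounds. By Hoeffding's inequality and a union bound, polynomially many samples per vote make each $x$ reliable with probability at least $1-\eta$.

**The search.** Each string chooses its distributions by the following procedure.

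Search$(\theta_1<\dots<\theta_m;\ T)$

1. Let $\Lambda=2e\,m^{1/T}$, and let $\nu_1$ be uniform on $\{1,\dots,m\}$.
2. For $t=1,\dots,T$, use $\nu_t$ as the threshold distribution in round $t$, and obtain a vote on each threshold. Let $u_t$ be the $\nu_t$-weight of the yes votes. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ of lengths $\nu_t(1),\dots,\nu_t(m)$, and set
$$\nu_{t+1}(i)\ \propto\ \int_{I_i}e^{-\Lambda|u-u_t|}\,du .$$
3. Define
$$\operatorname{Yes}(j)=\frac1T\sum_{t}\nu_t\{i\ge j:\text{yes in round }t\},\qquad \operatorname{No}(j)=\frac1T\sum_{t}\nu_t\{i\le j:\text{no in round }t\}.$$
Let $\hat\jmath$ be the largest $j$ with $\operatorname{Yes}(j)\ge1/(2\Lambda)$, or $0$ if there is none. Output $\theta_{\hat\jmath}$, where $\theta_0=0$.

The searches of all strings share one call per round. To transform a training example, we need only replay the search of its own string, which takes polynomial time.

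**The coarse stage.** This stage has a resolution $\gamma\in\{\eta,1/4\}$ and uses $K=16/\gamma$. Its thresholds are 1 and the numbers
$$2^{-d}(1+i\gamma),\qquad 1\le d\le\ell+2\log_2(1/\eta),\quad 0\le i<1/\gamma .$$
Thus $m=O(\ell/\gamma)$, $\theta_1=\eta^22^{-\ell}$, $\theta_m=1$, and $\theta_{j+1}\le(1+\gamma)\theta_j$ for $j\ge1$. Run Search for $T$ rounds and call its output $\hat p(c)$.

**The fine stage.** This optional stage uses $K=32$. If $\hat p(c)>0$, run Search for $J$ further rounds on the thresholds
$$\hat p(c)\left(\tfrac12+i\eta\right),\qquad 0\le i\le\tfrac{3}{2\eta}.$$
Let $\tilde p(c)$ be the larger of its output and $\hat p(c)/2$. The search parameter of this stage is written $\Lambda'$, so $\Lambda'=O(\eta^{-1/J})$. A string with $\hat p(c)=0$ uses the single threshold 1 and receives $\tilde p(c)=0$.

**Prediction.** Version (a) runs only the coarse stage, with $\gamma=\eta$, and sets $\tilde p=\hat p$. Version (b) runs both stages, with $\gamma=1/4$. Both estimate $\sum_c\tilde p(c)\,c$ by the algorithm of Section 4.4 and predict a smallest coordinate.

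| Version | Regret ratio with slack $\delta$ | Time | Calls | Indep. Preserve |
|---|---|---|---|---|
| (a) | $O(\delta^{-2}(\ell/\delta)^{1/T})$ | $\operatorname{poly}(\ell,T,1/\delta)$ | $T$ adaptive | Yes |
| (b) | $O(\ell^{1/T}\delta^{-1/J})$ | $\operatorname{poly}(\ell,T,J,1/\delta)$ | $T+J$ adaptive | Yes |

**Theorem 4.1** *(Hashing regret efficiency) There is an absolute constant $C$ such that, for all $\ell\ge2$, all integers $T,J\ge1$ and all $\delta\in[2^{-\ell},1]$, the hashing reduction runs in polynomial time and satisfies*
$$\text{(a)}\quad E\operatorname{reg}(h)\le C\delta^{-2}(\ell/\delta)^{1/T}\,E\,r+\delta\qquad\text{with }T\text{ calls},$$
$$\text{(b)}\quad E\operatorname{reg}(h)\le C\ell^{1/T}\delta^{-1/J}\,E\,r+\delta\qquad\text{with }T+J\text{ calls}.$$

Taking $T=J=\lceil\log_2(\ell/\delta)\rceil$ in (b) gives a constant ratio with $O(\log(\ell/\delta))$ calls. A slack below $2^{-\ell}$ is obtained by padding $c$ with zeros, which replaces $\ell$ by $\lceil\log_2(1/\delta)\rceil$.

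The proof uses only the average regret within each stage. So $r$ may also be read as the average regret of all calls in (a), and in (b) when $T=J$.

*Outline of the proof.* The search supports its output from both sides with votes of substantial weight, however the votes are cast (Section 4.2). A poor output therefore implies many wrong votes, and wrong votes imply binary regret (Section 4.3). Section 4.4 gives the decoder, and Section 4.5 combines the bounds.

### 4.2 The search

**Lemma 4.2** *(Bracketing) For arbitrary votes and every $1\le j\le m$, we have $\operatorname{Yes}(j)+\operatorname{No}(j)\ge1/\Lambda$. Consequently,*
$$\operatorname{Yes}(\hat\jmath)\ge\frac1{2\Lambda}\ \text{ if }\hat\jmath\ge1,\qquad \operatorname{No}(\hat\jmath+1)\ge\frac1{2\Lambda}\ \text{ if }\hat\jmath<m .$$

*Proof.* Fix $j$. In round $t$, let
$$\rho_t=\nu_t(j)+\nu_t\{i>j:\text{yes}\}+\nu_t\{i<j:\text{no}\}.$$
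The average of the $\rho_t$ is $\operatorname{Yes}(j)+\operatorname{No}(j)$.

The point $u_t$ lies at most $\nu_t\{i<j:\text{no}\}$ to the left of $I_j$, and at most $\nu_t\{i>j:\text{yes}\}$ to its right. Hence all of $I_j$ is within $\rho_t$ of $u_t$. The normalizing constant in the update is at most $2/\Lambda$, so
$$\nu_{t+1}(j)\ge\frac\Lambda2e^{-\Lambda\rho_t}\nu_t(j).$$
Multiplying over the rounds gives
$$1\ge\nu_{T+1}(j)\ge\frac1m\Big(\frac\Lambda2\Big)^Te^{-\Lambda\sum_t\rho_t}=e^{T-\Lambda\sum_t\rho_t}.$$
This proves the first claim. The second follows from the definition of $\hat\jmath$. ∎

### 4.3 The price of wrong votes

Fix a reliable $x$ and one call. Let $r(x)$ be the regret of its classifier conditional on $x$. Put
$$S=\sum_c\frac{p(c)}{\theta_c(U)}I(B_c),\qquad \lambda(s,0)=(s-1)_+,\qquad\lambda(s,1)=(1-s)_+ .$$
Relative to uniform $(U,H)$, the examples with labels 1 and 0 have densities $\frac K{K+1}S$ and $\frac K{K+1}$. Therefore
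$$E\,\lambda(S,h)=\frac{K+1}{K}\,r(x)\le2r(x). \tag{2}$$
By pairwise independence,
$$E[S\mid U]=\frac1K,\qquad E\Big[S-\frac{p(c)}{\theta_c(U)}\ \Big|\ U,B_c\Big]\le\frac1K. \tag{3}$$

In the coarse stage, a vote on $(c,\theta)$ is *wrong* if it is yes and $p(c)\le(1-\gamma)\theta$, or if it is no and $p(c)\ge(1+\gamma)\theta$.

**Lemma 4.3** *(Coarse votes) In each coarse round,*
$$\sum_{(c,\theta)\text{ wrong}}\nu_c(\theta)\max\{p(c),\theta\}\le\frac{1300\,r(x)}{\gamma^2}.$$

*Proof.* Let $Q=\{h=1,\ S\le1-\gamma/2\}$. By (2), $P(Q)\le4r(x)/\gamma$.

*Wrong yes votes.* Let $\alpha_c(U)=P(Q\mid U,B_c)-P(Q\mid U)$. Given $U$, the centered indicators of the $B_c$ are orthogonal. The one for $c$ has squared norm at most $\theta_c(U)/K$, and its inner product with $I(Q)$ is $\alpha_c(U)\theta_c(U)/K$. Bessel's inequality gives
$$\sum_c\frac{\theta_c(U)}K\,\alpha_c(U)^2\le P(Q\mid U). \tag{4}$$

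Suppose $(c,\theta)$ has a wrong yes vote. By (3) and Markov's inequality,
$$P(S>1-\gamma/2\mid\theta,B_c)\le\frac{2}{K\gamma}=\frac18 .$$
Since $h\ge I(Q)$, we get $\operatorname{adv}(c,\theta)\le1/8+E[\alpha_c\mid\theta]$. Then (1) gives $E[\alpha_c\mid\theta]\ge1/4$, and so $E[\alpha_c^2\mid\theta]\ge1/16$. Averaging (4) over $U$ yields
$$\sum_{\text{wrong yes}}\nu_c(\theta)\,\theta\le16K\,P(Q)\le1024\,r(x)/\gamma^2 .$$

*Wrong no votes.* By (3), $P(S>1/2\mid\theta)\le1/8$, so $P(h=1\mid\theta)\le P(Q\mid\theta)+1/8$. For a no vote, (1) therefore gives
$$\tfrac14\le P(h=0\mid\theta,B_c)+P(Q\mid\theta).$$
Multiply by $p(c)\nu_c(\theta)$ and sum over the wrong no votes. The second terms contribute at most $P(Q)$. The first term for $(c,\theta)$ becomes
$$K\,E\Big[\frac{p(c)}\theta\,I(\theta_c(U)=\theta,\ B_c,\ h=0)\Big].$$
On this event $S\ge1+\gamma$, and hence $S\le\frac2\gamma(S-1)$. The first terms thus contribute at most
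$$K\,E[S\,I(h=0,\ S\ge1+\gamma)]\le\frac{2K}\gamma\,E\,\lambda(S,h)\le64\,r(x)/\gamma^2 .$$
It follows that $\sum_{\text{wrong no}}\nu_c(\theta)p(c)\le272\,r(x)/\gamma^2$. Adding the two bounds proves the lemma. ∎

Let $\bar r(x)$ and $\bar r'(x)$ be the average conditional regrets of the coarse and fine stages. Call a string $c$ *good* if
$$(1-\gamma)\hat p(c)<p(c)\le(1+\gamma)^2\hat p(c),$$
and *bad* otherwise. Put $\beta=\sum_{c\text{ bad}}\max\{p(c),\hat p(c)\}$.

**Lemma 4.4** *(Coarse estimate) At a reliable $x$,*
$$\beta\le\frac{2600\,\Lambda\,\bar r(x)}{\gamma^2}+2\eta^2,\qquad\|\hat p-p\|_1\le\beta+2\gamma .$$

*Proof.* Let $\chi(c)$ be the contribution of $c$ to the sum in Lemma 4.3, averaged over the coarse rounds. Every bad string falls under one of three cases.

1. $\hat\jmath\ge1$ and $p(c)\le(1-\gamma)\hat p(c)$. All votes counted in $\operatorname{Yes}(\hat\jmath)$ are wrong, so Lemma 4.2 gives $\chi(c)\ge\hat p(c)/(2\Lambda)$.
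2. $\hat\jmath<m$ and $p(c)\ge(1+\gamma)\theta_{\hat\jmath+1}$. All votes counted in $\operatorname{No}(\hat\jmath+1)$ are wrong, so $\chi(c)\ge p(c)/(2\Lambda)$.
3. $\hat\jmath=0$ and $p(c)<2\theta_1$.

In the first two cases, $\max\{p(c),\hat p(c)\}\le2\Lambda\chi(c)$. The strings in the third case contribute at most $2\eta^2$ in total. Lemma 4.3 now bounds $\beta$. The second claim holds because a good string has $|\hat p(c)-p(c)|\le2\gamma p(c)$. ∎

The factor $\gamma^{-2}$ pays for interference between strings. In the fine stage most thresholds are already of the right order of magnitude, and this factor can be avoided.

**Lemma 4.5** *(Fine estimate) In version (b), at a reliable $x$,*
$$\|\tilde p-p\|_1\le2\Lambda'\big(512\,\bar r'(x)+8\beta\big)+2\beta+2\eta .$$

*Proof.* Call a fine vote *wrong* if $c$ is good and either the vote is yes with $p(c)<\theta$, or it is no with $p(c)>\theta$. We first show that in each fine round
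$$\sum_{(c,\theta)\text{ wrong}}\nu_c(\theta)\,|p(c)-\theta|\le512\,r(x)+8\beta. \tag{5}$$

Let $S_0$ be the part of $S$ contributed by good strings, and let $\lambda_0=\lambda(S_0,h)$. The function $\lambda$ is 1-Lipschitz in its first argument, and $E(S-S_0)\le\beta/K$. So (2) gives
$$E\lambda_0\le2r(x)+\beta/K .$$

Let $O$ be the event that $B_c$ fails for every good $c$. Let $O_c$ be the event that $c$ is the only good string whose event $B_c$ occurs. Every threshold of a good string is at most $2\hat p(c)\le3p(c)$. By pairwise independence and a union bound, both $P(O\mid U)$ and $P(O_c\mid U,B_c)$ are at least $1-3/32$. We have $S_0=0$ on $O$, and $S_0=p(c)/\theta_c(U)$ on $O_c$. Define
$$R_{c,\theta}=E[\lambda_0\,I(O_c,\ \theta_c(U)=\theta)].$$

For a wrong yes vote, (1) gives $P(h=1,O_c\mid\theta,B_c)\ge1/4$. Since $P(B_c\mid\theta)=\theta/K$,
$$\nu_c(\theta)(\theta-p(c))\le4K R_{c,\theta}.$$

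For a wrong no vote, (1) gives
$$P(h=0,O_c\mid\theta,B_c)+P(h=1,O\mid\theta)\ge\tfrac38-\tfrac6{32}\ge\tfrac18,$$
and therefore
$$\nu_c(\theta)(p(c)-\theta)\le8KR_{c,\theta}+8\,p(c)\,\nu_c(\theta)\,P(h=1,O\mid\theta).$$
The last terms sum to at most $8P(h=1,O)=8E[\lambda_0I(O)]$. The event $O$ and the events defining the $R_{c,\theta}$ are all disjoint. The left side of (5) is thus at most $8K\,E\lambda_0$, which proves (5).

Now let $\chi'(c)$ be the contribution of a good string to (5), averaged over the fine rounds. The value $p(c)$ lies strictly between the ends of its grid, whose spacing is $\eta\hat p(c)\le2\eta p(c)$. We apply Lemma 4.2.

- If $\tilde p(c)>p(c)$, the votes in $\operatorname{Yes}(\hat\jmath)$ are wrong, and $\tilde p(c)-p(c)\le2\Lambda'\chi'(c)$.
- If $p(c)>\tilde p(c)+\eta\hat p(c)$, the votes in $\operatorname{No}(\hat\jmath+1)$ are wrong, and $p(c)-\tilde p(c)-\eta\hat p(c)\le2\Lambda'\chi'(c)$.

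So every good string satisfies $|\tilde p(c)-p(c)|\le2\Lambda'\chi'(c)+2\eta p(c)$. The bad strings contribute at most $2\beta$, because $\tilde p\le2\hat p$. Summing and using (5) finishes the proof. ∎

### 4.4 Decoding in polynomial time

We can compute $\tilde p(c)$ for any given $c$, but we need a sum over all $2^\ell$ strings. We use the following theorem.

**Goldreich–Levin theorem** [6, 11]. *For $g:\{0,1\}^d\to\{0,1\}$, let $\hat g(\xi)=E_z[g(z)(-1)^{\xi\cdot z}]$ with $z$ uniform. Given query access to $g$ and $\tau>0$, a randomized algorithm running in time $\operatorname{poly}(d,1/\tau)$ outputs a list which, with probability at least $1/2$, contains every $\xi\neq0$ with $|\hat g(\xi)|\ge\tau$.*

**Lemma 4.6** *(Decoding) There is a polynomial time algorithm which, at a reliable $x$, estimates every coordinate of $\sum_c\tilde p(c)\,c$ to within $\eta$, with probability at least $1-\eta$.*

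*Proof.* All rounds and parameters in this proof are those of the coarse stage.

Suppose $\tilde p(c)>0$. Then $\hat\jmath\ge1$. By the definition of $\hat\jmath$, some round $t_c$ has a yes vote on a threshold $\theta_c^*\ge\hat p(c)$ whose weight in that round is at least $1/(2\Lambda m)$. Choose the first such pair.

Draw $(t,U,H)$ uniformly. Let $W_c$ be the event that $t=t_c$, that $\theta_c(U)=\theta_c^*$ in this round, and that $H(c)<\theta_c^*/K$. We can test this event and compute its probability. Since $\tilde p\le2\hat p$,
$$\frac{\tilde p(c)}{P(W_c)}\le4\Lambda mTK. \tag{6}$$

Define a random set $\operatorname{List}(t,U,H)$ as follows. Choose $i\in\{1,\dots,n\}$ uniformly. Keep the rows of $H$ before $i$, and redraw those after $i$ uniformly. Let $g(a,b)$ be the output of the round-$t$ classifier when row $i$ is $(a,b)$. Run Goldreich–Levin on $g$ with $\tau=1/(8n)$, and return all $c$ for which $(c,1)$ is listed. We claim that
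$$\kappa_c:=P(c\in\operatorname{List}\mid W_c)\ge\frac1{8n}. \tag{7}$$

Condition on $W_c$, and write $y=H(c)$. Given $y$, the rows are independent, and row $i$ has density $1+(-1)^{y_i+a\cdot c+b}$ relative to the uniform distribution. Let $P_i$ be the classifier's mean output when the first $i$ rows are kept and the others are redrawn. Then
$$P_n-P_0=\operatorname{adv}(c,\theta_c^*)\ge\tfrac38,\qquad P_i-P_{i-1}=E[(-1)^{y_i}\hat g(c,1)\mid W_c,\,i].$$
Hence $E[\,|\hat g(c,1)|\mid W_c]\ge3/(8n)$. Since $|\hat g|\le1$, the event $|\hat g(c,1)|\ge1/(8n)$ has conditional probability at least $1/(4n)$. This proves (7).

Now draw $(t,U,H)$ and its list. Keep those listed strings for which $\tilde p(c)>0$ and $W_c$ holds. For each kept $c$, draw fresh lists conditional on $W_c$ until one contains $c$, and let $N_c$ be the number of draws. This variable is geometric, with mean $1/\kappa_c$ and second moment at most $2(8n)^2$. Set
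$$V=\sum_{c\text{ kept}}\frac{\tilde p(c)}{P(W_c)}\,N_c\,c .$$
A string is kept with probability $P(W_c)\kappa_c$, so $EV=\sum_c\tilde p(c)\,c$.

Lists have polynomial length. By (6) and (7), the second moment of each coordinate of $V$ is polynomially bounded, and so is the expected time to generate $V$. By Chebyshev's inequality and a union bound, an average of polynomially many copies has the required accuracy with probability at least $1-\eta/2$. We abort after $2/\eta$ times the bound on the expected total time, which adds at most $\eta/2$ to the failure probability. ∎

### 4.5 Proof of Theorem 4.1

At a reliable $x$, Lemmas 4.4 and 4.5 give $\|\tilde p-p\|_1\le e(x)+O(\eta)$, where
$$e(x)=\begin{cases}O(\Lambda\eta^{-2})\,\bar r(x)&\text{in version (a)},\\ O(\Lambda\Lambda')\,\bar r(x)+O(\Lambda')\,\bar r'(x)&\text{in version (b)}.\end{cases}$$
In version (b) we used $\Lambda'\eta^2=O(\eta)$.

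Except with probability $2\eta$, the point $x$ is reliable and decoding succeeds. Since $|c_y-c_{y'}|\le1$, each estimated difference between two costs is then within $e(x)+O(\eta)$ of $v_y-v_{y'}$. The predicted label therefore has conditional regret at most $e(x)+O(\eta)$. In the remaining event its regret is at most 1.

The calls are unweighted and preserve the distribution of $x$, so $E_x\bar r(x)\le r$ and $E_x\bar r'(x)\le r$. In version (a), $\Lambda=O((\ell/\eta)^{1/T})$. In version (b), $\Lambda=O(\ell^{1/T})$ and $\Lambda'=O(\eta^{-1/J})$. Taking expectations, with $\eta$ a sufficiently small constant multiple of $\delta$, proves both bounds. ∎

### 4.6 Combining with another predictor

The slack need not be paid when some other predictor does better.

**Corollary 4.7** *(Combination) Let $A$ be either ratio in Theorem 4.1, let $h_0$ be any other predictor, and let $0<\zeta<1/2$. With one evaluation of $h_0$ and an additional factor $\operatorname{polylog}(1/\zeta)$ in time, one can achieve*
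$$E\operatorname{reg}(h)\le2A\cdot E\,r+\min\{3\delta,\ E\operatorname{reg}(h_0)\}+\zeta .$$

For $h_0$ one may take the predictor of Section 3, which needs no extra round, or the filter tree, trained alongside the hashing reduction. The term $\zeta$ can be exponentially small in polynomial time.

*Proof.* Use more samples per vote, and take coordinatewise medians of repeated decodings. Except with probability $\zeta$, all estimated cost differences are then within $e(x)+\delta$ of the truth, where $E\,e(x)\le A\cdot E\,r$.

Output $h_0(x)$ if its estimated cost is within $2\delta$ of the smallest estimate. Otherwise output a label with the smallest estimate. Let $s$ be the conditional regret of the label $h_0(x)$. In the first case our regret is $s$, and $s\le e(x)+3\delta$. In the second case our regret is at most $e(x)+\delta$, and $s>\delta-e(x)$. In both cases it is at most $2e(x)+\min\{3\delta,s\}$. ∎

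## 5 A Lower Bound for $T$ Rounds

### 5.1 The hidden index problem

Fix an integer $b\ge1$. Let $M=\lceil80\ln(1+b)\rceil$ and $N=Mb^T$, and suppose $\ell\ge2N$. The features are $x=(j,z)$, with $j\in\{1,\dots,N\}$ and $z\in\{-1,1\}^N$ independent and uniform. Given $x$, draw independent signs $s_1,\dots,s_N$ with
$$E[s_i\mid x]=\begin{cases}z_i/4&i<j,\\ z_i/2&i=j,\\ 0&i>j.\end{cases}$$
Labels $2i-1$ and $2i$ have costs $(1+s_i)/2$ and $(1-s_i)/2$. Any remaining labels have cost 1.

**Theorem 5.1** *(Rounds lower bound) For every $T$-round reduction, there is an oracle for the hidden index problem such that every call has regret at most $2/b$ and the final predictor has regret at least $1/8$. Consequently, for all $\ell\ge2$, a $T$-round reduction with slack at most $1/16$ has regret ratio at least*
$$\frac1{64}\left(\frac{\ell}{200\ln(1+\ell)}\right)^{1/T}.$$

For fixed slack, this matches Theorem 4.1(a) to within a factor $O((\log\ell)^{1/T})$. That factor is constant once $T\ge\log\log\ell$. The theorem allows arbitrary importances, any number of calls per round, and unlimited computation.

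### 5.2 Analysis

We first need a potential function. Let $\varphi$ be the even function on $[-1,1]$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(|u|+1/b)$. Then $0\le\varphi\le\ln(1+b)$. For $|F|\le G$, put $\psi(F,G)=G\varphi(F/G)$, with $\psi(0,0)=0$.

**Lemma 5.2** *(Doubled step) Suppose that $|F\pm\Delta|\le G\pm\Delta'$, with matching signs, and that $|\Delta'|\le G/4$. Then*
$$(2|\Delta|-|F|)_+\le\frac{2G}b+80\left[\frac{\psi(F+\Delta,G+\Delta')+\psi(F-\Delta,G-\Delta')}2-\psi(F,G)\right].$$

*Proof.* We may assume $G>0$. Put $u=F/G$, $G_\pm=G\pm\Delta'$ and $u_\pm=(F\pm\Delta)/G_\pm$. Then
$$u_\pm-u=\pm\frac{\Delta-u\Delta'}{G_\pm}.$$
The bracket in the statement therefore equals
$$\frac12\sum_\pm G_\pm\big[\varphi(u_\pm)-\varphi(u)-\varphi'(u)(u_\pm-u)\big],$$
which is nonnegative by convexity. So the claim holds unless $|\Delta|>G/b$ and $|F|<2|\Delta|$.

In that case let $\sigma=|\Delta|/G$. Since $|u\Delta'|\le|F|/4\le|\Delta|/2$, we have
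$$|\Delta|/2\le|\Delta-u\Delta'|\le3|\Delta|/2 .$$
Thus $|u_\pm-u|\le2\sigma$. We also have $|u|<2\sigma$ and $1/b<\sigma$, so $\varphi''\ge1/(5\sigma)$ between $u$ and $u_\pm$. By Taylor's theorem, the bracket is at least
$$\frac12\sum_\pm\frac{\Delta^2/4}{10\,\sigma\,G_\pm}\ge\frac{\Delta^2}{40\,\sigma G}=\frac{|\Delta|}{40}.$$
The left side of the claim is at most $2|\Delta|$, so this suffices. ∎

For $0\le t\le T$, divide $\{1,\dots,N\}$ into $b^t$ consecutive blocks of equal length, called the blocks of level $t$. The *view* $V_t(x)$ consists of the level-$t$ block containing $j$, together with the values $z_i$ for all $i$ before that block. The view $V_0$ is constant, and $V_t$ determines $V_{t-1}$.

**Lemma 5.3** *(One digit per round) Let $1\le t\le T$. Suppose that the distribution of $(q,y,w)$ in a call depends only on $V_{t-1}(x)$ and the costs. Then some classifier depending only on $(V_t(x),q)$ has regret at most $2/b$.*

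*Proof.* Condition on $V_{t-1}$. The index $j$ is uniform on a block $\{a+1,\dots,a+bd\}$, which consists of $b$ blocks of level $t$, each of length $d\ge M$. The values $z_1,\dots,z_a$ are fixed and the other $z_i$ are uniform.

Write the binary labels as $\pm1$. There are finitely many sign vectors $s$, so the measures $E[wy\,I(q\in\cdot)\mid s]$ and $E[w\,I(q\in\cdot)\mid s]$ have densities $f(q,s)$ and $g(q,s)$ with respect to one common measure. They satisfy $|f|\le g$. Write $\langle\cdot\rangle$ for integration over $q$ in this measure and expectation over the free $z_i$.

For $a\le i\le a+bd$, let $F_i$ and $G_i$ be the means of $f$ and $g$ over independent signs, where $s_1,\dots,s_i$ have means $z_1/4,\dots,z_i/4$ and the other signs are unbiased. These means are affine in the bias of each sign, so
$$F_i=F_{i-1}+z_i\Delta_i,\qquad G_i=G_{i-1}+z_i\Delta'_i,$$
where $\Delta_i$ and $\Delta_i'$ depend only on $q,z_1,\dots,z_{i-1}$. Since $g\ge0$, we have $|\Delta_i'|\le G_{i-1}/4$.

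When $j=i$, the true conditional means of $f$ and $g$ are
$$F_i^*=F_{i-1}+2z_i\Delta_i\qquad\text{and}\qquad G_{i-1}+2z_i\Delta_i'.$$
In particular, the expected importance is $W=\langle G_a\rangle$, and $\langle G_i\rangle=W$ for all $i$. Define
$$\Phi_i=\langle|F_i|\rangle,\qquad\Psi_i=\langle\psi(F_i,G_i)\rangle .$$
By Jensen's inequality, $\Phi_i$ is nondecreasing. Also $0\le\Phi_i\le W$ and $0\le\Psi_i\le W\ln(1+b)$.

Let $a(i)+1$ be the first index of the level-$t$ block containing $i$. Our classifier predicts $\operatorname{sign}F_{a(j)}$, with ties resolved to $+1$. This depends only on $(V_t(x),q)$. Given $j=i$, its regret before normalization is
$$\tfrac12\big\langle|F_i^*|-F_i^*\operatorname{sign}F_{a(i)}\big\rangle=\tfrac12\big(\langle|F_i^*|\rangle-\Phi_{a(i)}\big),$$
because the mean of $F_i^*$ given $z_1,\dots,z_{a(i)}$ is $F_{a(i)}$. Averaging over $z_i$ and applying Lemma 5.2 gives
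$$\langle|F_i^*|\rangle=\Phi_{i-1}+\big\langle(2|\Delta_i|-|F_{i-1}|)_+\big\rangle\le\Phi_{i-1}+\frac{2W}b+80(\Psi_i-\Psi_{i-1}).$$

Now average over the $bd$ values of $i$. The difference $\Phi_{i-1}-\Phi_{a(i)}$ is at most the increase of $\Phi$ across the level-$t$ block of $i$, so its average is at most $W/b$. The $\Psi$ terms telescope. The regret before normalization is therefore at most
$$\frac12\left(\frac Wb+\frac{2W}b+\frac{80W\ln(1+b)}{bd}\right)\le\frac{2W}b .$$
Averaging over $V_{t-1}$ and dividing by the expected importance proves the lemma. ∎

*Proof of Theorem 5.1.* The following argument applies to every outcome of the shared coins. Suppose all classifiers returned before round $t$ depend on $x$ only through $V_{t-1}(x)$. By Definition 2.3, so do all rules of round $t$. The oracle answers each of these calls by Lemma 5.3. By induction, every call has regret at most $2/b$, and the final predictor depends on $x$ only through $V_T(x)$.

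This view is a function of $(j,z_1,\dots,z_{j-1})$. Given these variables, every label has expected cost at least $3/8$. Given $x$, the best label has expected cost $1/4$. The regret of the predictor is thus at least $1/8$.

Suppose the reduction has ratio $A$ with slack at most $1/16$. Then $1/8\le2A/b+1/16$, so $A\ge b/32$. Let $R=(\ell/(200\ln(1+\ell)))^{1/T}$. If $R\ge1$, take $b=\lfloor R\rfloor$. Then $2M\le200\ln(1+\ell)$, so $\ell\ge2N$ as required, and $A\ge R/64$. If $R<1$, use the same problem with $N=1$ and return constant classifiers. The predictor has regret at least $1/4$ and $r\le1$, so $A\ge3/16>R/64$. ∎

## 6 Conclusion

One round of all pairs comparisons gives the optimal error bound $\epsilon Z$. For regret with a fixed slack of at most $1/16$, the best ratio in $T$ rounds lies between $\Omega((\ell/\log\ell)^{1/T})$ and $O(\ell^{1/T})$. One call per round and polynomial time already attain the best exponent.

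Several questions remain. We have not closed the factor $(\log\ell)^{1/T}$ between the bounds, and we have not optimized the dependence on the slack. It would also be useful to know whether the same trade-off can be reached with binary problems that common learning algorithms solve well.
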